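# Splitting Atomic Features Takes Three Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The atomic theory of Peng, Kleinberg and Garg models a language model representation as a combination of $K$ out of $M$ atomic directions. We ask whether the atoms can be split: can they be assembled from fewer than $M$ parts that themselves form a stable dictionary? This is known to at least double the description length. We show that for nearly orthogonal atoms in superposition, the exact price is a factor of three. No smaller dictionary has description length below $3K$, and one with description length $3K$ always exists. We then determine how much splitting saves. With $r\ge3$ parts per atom, the optimal saving for random atoms in $\mathbb R^d$ is asymptotically a fraction $(r-1)/d$ of the dictionary. For the most favorable atoms with a restricted isometry property of order $s$, it is $\Theta(1/\log^2s)$. Such atoms can always be split, but never into a small alphabet.

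## 1 Introduction

Under the linear representation hypothesis, a language model encodes an input $x$ as
$$f(x)=Az(x),$$
where $A\in\mathbb R^{d\times M}$ holds one direction per feature and $z(x)$ has at most $K$ nonzero entries. Peng, Kleinberg and Garg [1] call these directions *atoms*. They justify the name with a rigidity theorem: any smaller dictionary that describes the same representations needs descriptions of length at least $2K$.

Doubling is a modest price, and it can buy a great deal. Take orthonormal vectors $b_1,\dots,b_m$ and a graph on $[m]$ with no cycle of length at most $2K$. Make an atom $(b_j+b_{j'})/\sqrt2$ for each edge. Any $2K$ of these atoms are linearly independent, and there can be $m^{1+\Omega(1/K)}$ of them. Yet the $m$ vectors $b_j$ describe every input using $2K$ terms. Here the atoms are spelled from a much smaller alphabet.

These atoms are far from orthogonal, since their alternating sum along any path has length one. Superposition is usually pictured with nearly orthogonal directions. *Can nearly orthogonal atoms be split, and what does splitting them save?* We give four answers.

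- **Doubling is never enough.** Every stable dictionary with fewer than $M$ words has description length at least $3K$ (Theorem 1).
- **Tripling is always enough.** At description length $3K$, every nearly orthogonal and sufficiently overcomplete dictionary can shed $\Omega(M/d)$ words (Theorem 2).
- **Random atoms have an exact exchange rate.** At description length $rK$ with $r\ge3$, the optimal saving is asymptotically $(r-1)M/d$ words (Theorem 3). This improves the generic bound in [1] by a factor of about $K$.
- **There is no small alphabet.** If every $s$ atoms are nearly orthogonal, a constant factor in description length saves $O(M/\log^2s)$ words, provided $K\le\sqrt s$. Some atoms attain this bound (Theorem 4).

The lower bounds ask no more of the competing dictionary than [1] does. The constructions meet all of the requirements there, including nonnegative activations.

## 2 Overview

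We first explain why the number three appears. Following the vocabulary analogy of [1], we call the directions of a competing dictionary *words*.

**A dependency is a chance to save a word.** Since $M>d$, the atoms have linear dependencies. Near orthogonality makes every dependency long. Suppose that $a_1+\dots+a_n=0$, and take the partial sums $b_i=a_1+\dots+a_i$ as words. Then
$$a_i=b_i-b_{i-1},\qquad b_0=b_n=0.$$
We have written $n$ atoms with $n-1$ words, using two words per atom.

**Two parts are unstable.** The partial sums initially grow like $\sqrt i$, while consecutive sums differ by a unit vector. Consecutive words therefore become nearly parallel, and their activations cannot be read off reliably. Theorem 1 shows that no choice of weights, graph or shared words repairs this.

**Three parts are stable.** Now give each index $i$ two successors $i',i''$, and solve
$$a_i=b_i-\tfrac12(b_{i'}+b_{i''}).$$
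Unrolling the equation writes $b_i$ as one atom, plus two atoms of weight $1/2$, plus four of weight $1/4$, and so on. Its squared length is roughly $1+\frac12+\frac14+\cdots$, which is bounded. The equations are unchanged when all words are translated by the same vector, so one word can be set to zero. Branching lets us save the same word without losing stability.

**Structure helps, but only so much.** For random atoms, each saved word costs about $d$ free parameters, and an atom with $r$ parts supplies $r-1$ of them. Structured atoms escape this count. The obstruction for them is that each word can be approximately translated back into a few atoms. A round trip through the words is then close to the identity, which forces the number of words to be close to $M$.

## 3 Theoretical Results

Throughout, $d\ge2$, logarithms are base two, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

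**Definition 1** ([1]). For $\gamma\in(0,1)$, an *$(m,k,\gamma)$-dictionary* consists of a matrix $B\in\mathbb R^{d\times m}$ with unit columns and a $k$-sparse map $u:X\to\mathbb R^m_+$, such that $\|Bv\|\ge\gamma\|v\|$ for all $2k$-sparse $v$.

Here $m$ is the size, $k$ the description length and $\gamma$ the stability. As in [1], we assume that $f=Az$, where $A$ has $M\ge K$ unit columns, any $2K$ of which are independent. The map $z:X\to\mathbb R^M_+$ is $K$-sparse and *$K$-rich*: for each $S\subseteq[M]$ of size $K$, no finite union of proper subspaces of $\mathbb R^S$ covers $z(X)\cap\mathbb R^S$. A dictionary is *exact* if $f=Bu$. Its *saving* is $1-m/M$.

**Definition 2.** The matrix $A$ is *$s$-isometric* if $\frac12\|v\|\le\|Av\|\le2\|v\|$ for all $s$-sparse $v$.

This is our notion of near orthogonality, and we impose it only on the atoms. Random unit vectors satisfy it with high probability for $s$ of order $d/\log M$ [7].

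**The price of one word.**

**Theorem 1 (The Tripling Barrier).** *Let $A$ be $s$-isometric with $s\ge CK/\gamma^2$. Every exact $(m,k,\gamma)$-dictionary with $m<M$ has $k\ge3K$.*

If $k<3K$, then apart from a few shared words, which we call *hubs*, each atom uses at most two words. A minimal dependency then breaks into $O(K)$ chains. Stability prevents the dependency from carrying much weight along a chain, so it concentrates on few atoms. Near orthogonality rules this out.

**Theorem 2 (Tripling Suffices).** *There is an absolute constant $\gamma_0>0$ such that, if $A$ is $s$-isometric with $s\ge CK\log^2d$, then there is an exact $(m,3K,\gamma_0)$-dictionary with*
$$m=M-\left\lfloor\frac{M}{27d}\right\rfloor.$$

The proof finds dependencies whose coefficients are mostly $\pm1$ and applies the branching construction to each. Together, the two theorems locate the threshold. For fixed $\gamma\le\gamma_0$, if $M\ge27d$ and $s\ge CK(\gamma^{-2}+\log^2d)$, then the least description length of a smaller exact dictionary is exactly $3K$.

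**The exchange rate for random atoms.**

**Theorem 3 (Random Atoms).** *Let the atoms be independent and uniform on the unit sphere.*

*(a) Almost surely, every exact $(m,k,\gamma)$-dictionary with $k\le d-2$ and any $\gamma>0$ satisfies*
$$M-m\le\frac{(r-1)M+k}{d-k-1},\qquad r=\lfloor k/K\rfloor.$$

*(b) For every integer $r\ge3$ and every $\eta>0$, there are $\gamma,C,c>0$, depending only on $r$ and $\eta$, with the following property. If $M\ge Cd$ and $d\ge CK\log^2d\,\log M$, then with probability at least $1-e^{-cd}$ there is an exact $(m,rK,\gamma)$-dictionary with*
$$M-m\ge(1-\eta)\frac{(r-1)M}{d}.$$

The optimal saving is therefore asymptotically a staircase in $k$. It is zero until $3K$, jumps to $2/d$, and then rises by $1/d$ at each multiple of $K$. Parameter counting would allow a step at $2K$. That is the only step that no constant stability permits.

The generic bound in [1] is $k\ge1+(d-1)(1-m/M)$, which gives $m>M/2$ for overcomplete dictionaries. Since $m>d$ forces $2k\le d$, part (a) strengthens this to $m\ge(1-1/K)M-2$ when $d\ge4$.

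**The most compressible atoms.** Learned atoms need not be generic, so we also want a bound that holds for every nearly orthogonal $A$.

**Theorem 4 (No Small Alphabet).**

*(a) If $A$ is $s$-isometric, then every exact $(m,k,\gamma)$-dictionary with $2k\le s$ satisfies*
$$1-\frac mM\le C\left(\frac{k/K}{\gamma\log(s/k)}\right)^2.$$

*(b) For every $s\ge2$ there are $d,M$ and an $s$-isometric $A\in\mathbb R^{d\times M}$ such that, for every $K\le s/2$ and every $z$, there is an exact $(m,3K,1/60)$-dictionary with $m>d$ and*
$$1-\frac mM\ge\frac{c}{\log^2s}.$$

The two parts match up to constants when $K\le\sqrt s$, for fixed $k/K\ge3$ and $\gamma\le1/60$. The dependencies in (b) are the computation histories of a fast Hadamard transform. Local constraints define them, but the uncertainty principle keeps them spread out.

Part (a) rests on the following statement, which also covers approximate splitting.

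**Proposition 5.** *Let $A$ be any matrix with $M$ columns such that $\|Av\|\ge\alpha\|v\|$ for all $t$-sparse $v$. Let $B$ have $m\le M$ columns of norm at most one. Let $W\in\mathbb R^{m\times M}$ have $r$-sparse columns of $\ell_1$-norm at most $\Lambda$. Suppose that $L=\lfloor\log(t/(3r))\rfloor\ge1$. Then*
$$\alpha\sqrt{1-\frac mM}\le\frac{\|A-BW\|_F}{\sqrt M}+\Lambda\sqrt{\frac{3r}{L}}.$$
*If $A=BW$, the right side can be replaced by $\Lambda\sqrt{18r}/L$.*

## 4 Discussion and Further Results

**A prediction for meta-SAEs.** Leask et al. [2] train a second sparse autoencoder (SAE) on the decoder directions of a first, and find that latents decompose into a smaller set of shared parts. Levinson [3] penalizes such decomposability during training.

Proposition 5 says what this experiment would show on nearly orthogonal atoms. With $r$ and $\Lambda$ fixed and $t\to\infty$, the mean squared error is at least $\alpha^2(1-m/M)-o(1)$. For $\alpha$ near one, this is about the error of memorizing $m$ atoms and discarding the rest. In this limit, an accurate and much smaller meta-SAE certifies that the first dictionary is not nearly orthogonal. One would expect this if its directions were the molecules of [1].

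**Uniqueness and incidence geometry.** Classical uniqueness theorems compare dictionaries at the same sparsity [5, 6]. The doubling theorem of [1] lets sparsity vary, and its proof uses only linear independence. The graph example in the introduction shows that such an argument cannot give more.

For $K=1$, the count behind Theorem 3(a) is due to Sitharam, Tarifi and Wang [4]. They also give a matching algebraic construction, with no requirement of stability or nonnegativity. Our results show that stability destroys the saving at $r=2$ and costs asymptotically nothing for $r\ge3$.

**Sparse restricted isometries.** Sparse matrices are known to make poor restricted isometries [11, 12, 13]. The closest result to Proposition 5 is that of Guruswami, Manohar and Mosheiff [13]. They show that a two-sided restricted isometry with a large kernel cannot have only sparse rows, with a logarithmic tradeoff of the same shape. In our setting the sparse matrix $W$ is only a factor of $A$. It may have dense rows, and it need not be a restricted isometry.

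**Limitations.** Our constants are large, and the bounds are not numerically informative at current SAE sizes. We do not know whether the factor $\log^2d$ in Theorem 2 is needed, how the threshold grows as $\gamma\to1$, or the optimal dependence on $k/K$ in Theorem 4.

## References

[1] K. Peng, J. Kleinberg and N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.

[2] P. Leask et al. Sparse autoencoders do not find canonical units of analysis. *ICLR*, 2025.

[3] M. Levinson. MetaSAEs: Joint training with a decomposability penalty produces more atomic sparse autoencoder latents. arXiv:2604.03436, 2026.

[4] M. Sitharam, M. Tarifi and M. Wang. An incidence geometry approach to dictionary learning. arXiv:1402.7344, 2014.

[5] M. Aharon, M. Elad and A. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.* 416, 2006.

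[6] C. Garfinkle and C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.* 67, 2019.

[7] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.

[8] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[9] A. Kitaev, A. Shen and M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[10] D. Donoho and P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.

[11] V. Chandar. *Sparse Graph Codes for Compression, Sensing, and Secrecy*. PhD thesis, MIT, 2010.

[12] V. Guruswami, P. Manohar and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578, 2021.

[13] V. Guruswami, P. Manohar and J. Mosheiff. Sparsity and $\ell_p$-restricted isometry. arXiv:2205.06738, 2022.

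[14] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[15] N. Kalton and N. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.* 255, 1979.

[16] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 2006.

[17] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62, 2009.

## A Proof of Theorem 1 (The Tripling Barrier)

We write $v_S$ for $v$ with its entries outside $S$ set to zero. The first three lemmas are also used in later appendices.

**Lemma 6 (Hubs).** *Let $B,u$ be an exact $(m,k,\gamma)$-dictionary and let $r=\lfloor k/K\rfloor$. Then $r\ge1$, and $A=BW$ for a matrix $W$ with columns $\|w_i\|\le1/\gamma$. Moreover, there is a set $H\subseteq[m]$ with $|H|\le k$ such that every $w_i$ has at most $r$ nonzero entries outside $H$.*

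*Proof.* The first step is from [1, Appendix A]. Fix $S$ of size $K$. The subspaces $\{v\in\mathbb R^S:Av\in\operatorname{span}(B_T)\}$ with $|T|\le k$ cover $z(X)\cap\mathbb R^S$. By richness, $\operatorname{span}(A_S)\subseteq\operatorname{span}(B_{T_S})$ for one such set $T_S$. In particular, $k\ge K$.

So each $a_i$ has a $k$-sparse representation $w_i$. By stability it is unique and has norm at most $1/\gamma$. Uniqueness gives $\operatorname{supp}(w_i)\subseteq T_S$ for $i\in S$. Hence any $K$ or fewer atoms together use at most $k$ words.

Start with $H=\emptyset$. While some atom uses more than $r$ words outside $H$, add its words to $H$. After $K$ steps we would have $|H|\ge(r+1)K>k$, which is impossible. So the process stops earlier, with $|H|\le k$. ∎

**Lemma 7.** *If $A$ is $s$-isometric, then for every $v$,*
$$\frac12\|v\|-\frac{5\|v\|_1}{2\sqrt s}\le\|Av\|\le2\|v\|+\frac{2\|v\|_1}{\sqrt s}.$$

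*Proof.* As in [16], split $v$ into blocks $v^0,v^1,\dots$ of $s$ entries, in decreasing order of magnitude. Then $\|v^{h+1}\|\le\|v^h\|_1/\sqrt s$, so $\sum_{h\ge1}\|v^h\|\le\|v\|_1/\sqrt s$. Apply Definition 2 to each block and use the triangle inequality. ∎

Given a subspace $U$, call a nonzero vector $v$ *hidden* if $\operatorname{dist}(Av,U)\le\|v\|/4$.

**Lemma 8.** *Let $A$ be $s$-isometric, $\dim U\le k$ and $2kt\le s$. Any family of hidden $t$-sparse vectors with disjoint supports has fewer than $2k$ members.*

*Proof.* Otherwise, normalize $2k$ members to form the orthonormal columns of a matrix $V$. Let $\Pi$ be the orthogonal projection onto $U$. Then $\|(I-\Pi)AV\|_F^2\le2k/16$. But $\ker(\Pi AV)$ has dimension at least $k$, and on it $\|(I-\Pi)AVy\|=\|AVy\|\ge\|y\|/2$. So the same squared Frobenius norm is at least $k/4$, a contradiction. ∎

**Breaking a dependency into chains.** We prove Theorem 1 with $C=2\cdot10^6$. Suppose that $m<M$ and $k<3K$. Put $t=\lceil256/\gamma^2\rceil$, so that $s>2200kt$. Take $W$ and $H$ from Lemma 6, and let $U=\operatorname{span}(B_H)$.

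Choose a nonzero $v\in\ker W$ with minimal support $E$. Then $Av=0$, and the columns of $W$ indexed by $E$ have a one-dimensional kernel. Let $W'$ consist of these columns with the rows in $H$ deleted. Its columns are 2-sparse, and
$$\dim\ker W'\le k+1.$$

Since $W'v=0$ and $v$ has no zero entry on $E$, each nonzero row of $W'$ has at least two nonzero entries. Call a row with exactly two a *link*. Let there be $\lambda$ links and $\beta$ other nonzero rows. Each link joins two atoms of $E$. The resulting multigraph has maximum degree two, so it is a disjoint union of cycles and paths, where a path may be a single atom.

The restriction of $v$ to a cycle lies in $\ker W'$, so there are at most $k+1$ cycles. The number of paths is $\pi=|E|-\lambda$. Counting nonzero entries gives $2\lambda+3\beta\le2|E|$, that is, $\beta\le2\pi/3$. Therefore
$$k+1\ge|E|-\lambda-\beta\ge\pi/3.$$
Cutting one link in each cycle partitions $E$ into at most $4(k+1)\le8k$ paths.

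**Finishing the proof.** A *window* is a set $J$ of $t$ consecutive atoms on one of these paths, containing neither end of the path. Let $J^-$ and $J^+$ be its first and last atoms. The words outside $H$ used by an atom of $J$ are exactly its two links. In $W'v_J$ the interior links cancel, leaving the two boundary links. Since the entries of $W$ have magnitude at most $1/\gamma$,
$$\operatorname{dist}(Av_J,U)\le\frac{|v_{J^-}|+|v_{J^+}|}{\gamma}.$$
If $v_J$ is not hidden, it follows that
$$\|v_J\|_1\le\sqrt t\,\|v_J\|\le\frac{4\sqrt t}{\gamma}\bigl(|v_{J^-}|+|v_{J^+}|\bigr).\tag{1}$$

Take a maximal disjoint family of windows $J$ with $v_J$ hidden. By Lemma 8 it has fewer than $2k$ members. Mark their atoms and the ends of all paths. Let $S$ be the set of atoms at path distance less than $t$ from a marked atom. Then $|S|\le2k\cdot3t+8k\cdot2t=22kt$.

Each atom of $E\setminus S$ lies in $t$ windows with no marked atom. By maximality, such windows satisfy (1). Each atom is first in at most one window and last in at most one. Summing (1) over the windows with no marked atom gives
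$$t\,\|v_{E\setminus S}\|_1\le\frac{8\sqrt t}{\gamma}\|v\|_1\le\frac t2\|v\|_1.$$
Since $Av=0$, Lemma 7 gives $\|v\|\le5\|v\|_1/\sqrt s$. Hence
$$\tfrac12\|v\|_1\le\|v_S\|_1\le\sqrt{22kt}\,\|v\|\le5\sqrt{22kt/s}\,\|v\|_1.$$
This contradicts $s>2200kt$. ∎

## B Proofs of Theorems 2 and 3 (Tripling Suffices; Random Atoms)

Let $R$ be the transition matrix of the de Bruijn walk on $\{0,1\}^p$:
$$Re_\omega=\tfrac12\left(e_{\omega_2\cdots\omega_p0}+e_{\omega_2\cdots\omega_p1}\right).$$
It is doubly stochastic, with two nonzero entries in each row and column. For $\kappa\le p$, the vector $R^\kappa e_\omega$ is uniform on $2^\kappa$ strings. For $\kappa\ge p$, it is the uniform distribution $\mu$.

**Lemma 9 (Branching).** *Let $p\ge1$, let $\ell\ge4$ be even, and let $n=\ell2^p$. Index coordinates by a layer $h\in\{0,\dots,\ell-1\}$ and a string $\omega\in\{0,1\}^p$, and put $\sigma_{(h,\omega)}=(-1)^h$. There are a nonnegative $D\in\mathbb R^{(n-1)\times n}$ and a matrix $Z$ such that:*

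1. *$D\sigma=0$, $DZ=I$ and $\|D\|\le2$;*
2. *the columns of $D$ in layer $\ell-1$ are 3-sparse, and the others are 2-sparse;*
3. *the columns of $Z$ have Euclidean norm at most $7\sqrt\ell$ and $\ell_1$-norm at most $2p\ell$.*

*Proof.* Let $Q$ move each layer to the next one cyclically, applying $R$ when it leaves layer $\ell-1$ and the identity otherwise. Then $Q$ is doubly stochastic. For $j=(h,\omega)$, set
$$g_j=\sum_{0\le t<p\ell-h}Q^te_j.$$
Then $(I-Q)g_j=e_j-\mu_0$, where $\mu_0$ is uniform on layer $0$. Clearly $\|g_j\|_1\le p\ell$. The terms in which $R$ has been applied $\kappa$ times lie in distinct layers and have norm $2^{-\kappa/2}$ each. So $\|g_j\|\le\sqrt\ell\sum_{\kappa\ge0}2^{-\kappa/2}\le3.5\sqrt\ell$.

Let $\Sigma=\operatorname{diag}(\sigma)$. Since $\ell$ is even, $I+Q=\Sigma(I-Q)\Sigma$, and so $(I+Q)\sigma=0$. Fix a coordinate $o$, and let $D$ be $I+Q$ with row $o$ deleted. For $j\ne o$, let column $j$ of $Z$ be $\sigma_j\Sigma(g_j-g_o)$. The matrix $I+Q$ maps it to $e_j\pm e_o$, so $DZ=I$. ∎

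The next lemma saves one word for each suitable dependency.

**Lemma 10.** *Fix $r\ge3$, an even $\ell\ge4$, $\theta\in(0,1]$ and $\Delta\ge1$. There are $C,\gamma>0$, depending only on these, with the following property. Let $A$ be $s$-isometric with $s\ge CKp^2$, where $p\ge1$. Let $I_1,\dots,I_G$ be disjoint sets of $n=\ell2^p$ atoms, and let $P$ be the set of remaining atoms. Suppose that $v^1,\dots,v^G\in\ker A\cap[-1,1]^M$ satisfy:*

1. *$v^g$ is supported on $I_g\cup P$;*
2. *on $I_g$, half of its entries are at least $\theta$ and half are at most $-\theta$;*
3. *on $P$, it has at most $(r-2)(1-2/\ell)n/2$ entries of each sign;*
4. *each atom of $P$ lies in the support of at most $\Delta$ of the $v^g$.*

*Then there is an exact $(M-G,rK,\gamma)$-dictionary.*

*Proof.* Identify each $I_g$ with the coordinates of Lemma 9 so that the sign pattern of $v^g$ is $\sigma$. Layers $0,\dots,\ell-3$ contain $(1-2/\ell)n/2$ coordinates of each sign. By condition 3, we can assign each $j\in P\cap\operatorname{supp}(v^g)$ to such a coordinate $i\in I_g$ with $\sigma_i=-\operatorname{sign}(v^g_j)$, using each $i$ at most $r-2$ times. Put $F_{ji}=|v_j^g|$, and let all other entries of $F$ be zero. The column sums of $F$ are at most $r$ and its row sums at most $\Delta$, so $\|F\|\le\sqrt{r\Delta}$.

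Let $\bar D$ and $\bar Z$ be block diagonal, with $G$ copies of $D$ and $Z$. Let $\Theta$ be diagonal, with entry $|v_i^g|$ at $i\in I_g$. Listing $P$ last, define
$$W=\begin{pmatrix}\bar D\Theta^{-1}&0\\F\Theta^{-1}&I\end{pmatrix},\qquad Y=\begin{pmatrix}\Theta\bar Z&0\\-F\bar Z&I\end{pmatrix}.$$
Then $W$ is nonnegative, has $M-G$ rows and has $r$-sparse columns. Also $WY=I$. For some $\Lambda\ge1$ depending only on $r,\ell,\theta,\Delta$, we have $\|W\|\le\Lambda$, and each column $y$ of $Y$ satisfies $\|y\|\le\Lambda$ and $\|y\|_1\le\Lambda p$.

We have $Wv^g=0$. The upper block vanishes because $D\sigma=0$, and the lower block vanishes by the choice of signs. The $v^g$ are independent and $\dim\ker W=G$, so $\ker W\subseteq\ker A$. Since $I-YW$ maps into $\ker W$, the matrix $B_0=AY$ satisfies $B_0W=A$.

It remains to check stability. Let $k=rK$ and suppose that $s\ge200\Lambda^4kp^2$. For $2k$-sparse $w$, we have $\|Yw\|\ge\|w\|/\Lambda$ and $\|Yw\|_1\le\Lambda p\sqrt{2k}\,\|w\|$. Lemma 7 gives $\|B_0w\|\ge\|w\|/(4\Lambda)$. It also bounds the column norms of $B_0$ by $4\Lambda$. Let $\Omega$ be the diagonal matrix of these norms. Then $B=B_0\Omega^{-1}$ and $u=\Omega Wz$ form the required dictionary, with $\gamma=1/(16\Lambda^2)$. ∎

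**Proof of Theorem 2.** Choose $p$ with $2(d+1)\le2^p<4(d+1)$. Put $n=4\cdot2^p$ and $N=n+2(d+1)\le27d$. Take $\lfloor M/(27d)\rfloor$ disjoint blocks of $N$ atoms. In each block $S$, take a vertex $v$ of the polytope
$$\Bigl\{v\in[-1,1]^S:\ A_Sv=0,\ \textstyle\sum_iv_i=0\Bigr\}.$$
As in the argument of Beck and Fiala [8], at most $d+1$ coordinates of $v$ lie in $(-1,1)$. Otherwise we could move those coordinates in two opposite directions while preserving the $d+1$ equations.

So the numbers of entries equal to $1$ and to $-1$ sum to at least $N-(d+1)$, and they differ by at most $d+1$. Each is therefore at least $n/2$. Let $I_g$ consist of $n/2$ entries of each kind. The rest of the block has $2(d+1)\le n/4$ atoms. Apply Lemma 10 with $r=3$, $\ell=4$ and $\theta=\Delta=1$, noting that $p=O(\log d)$. ∎

**Proof of Theorem 3(a).** We count parameters as in [1, 4], after taking the quotient by the hubs. Having a factorization $BW$ with a given zero pattern in $W$ is unaffected by rescaling columns. So it suffices to show that the matrices with a factorization violating the bound form a null set in $\mathbb R^{d\times M}$.

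Take $H$ from Lemma 6, and let $h=|H|$. The space $U=\operatorname{span}(B_H)$ has dimension $h$. We describe $A$ in three steps.

- After a permutation of coordinates, $U$ has a basis matrix whose top $h\times h$ block is the identity. This takes $h(d-h)$ parameters.
- Modulo $U$, each other word is a multiple of a vector supported on the last $d-h$ coordinates, with one entry equal to one. This takes $d-h-1$ parameters per word.
- Each atom is a combination of the basis of $U$ and at most $r$ of these vectors. This takes at most $h+r$ parameters per atom.

Thus $A$ lies in the image of one of countably many polynomial maps. Such an image is null unless the number of parameters is at least $Md$. Almost surely, then,
$$h(d-h)+(m-h)(d-h-1)+M(h+r)\ge Md.$$
This rearranges to $(M-m)(d-h-1)\le(r-1)M+h$. Now use $h\le k$. ∎

For part (b) we use two facts about a matrix $\Phi$ with $d$ rows and independent $N(0,1/d)$ entries.

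**(G1)** [7] On a fixed subspace of dimension $s$, the matrix $\Phi$ preserves all norms to within $10\%$, except with probability at most $e^{Cs-cd}$.

**(G2)** [17, Theorem 1.1] If $\Phi$ has $N'\le d$ columns, then for all $\tau>0$,
$$\Pr\Bigl[\sigma_{\min}(\Phi)\le\tau\bigl(1-\sqrt{(N'-1)/d}\bigr)\Bigr]\le(C\tau)^{d-N'+1}+e^{-c_0d},$$
where $C,c_0>0$ are absolute.

**Proof of Theorem 3(b).** Fix $\epsilon>0$ small in terms of $r$ and $\eta$. The hypotheses let us take $d$ and $M/d$ large in terms of $\epsilon$. Call an event *likely* if it fails with probability $e^{-\Omega(d)}$, where the implied constant may depend on $r$ and $\epsilon$. We realize the atoms as normalized Gaussian vectors. By (G1) and a union bound, it is likely that $A$ is $s$-isometric with $s=\Omega(d/\log M)$.

*Parameters.* Put $N=\lceil(1+\epsilon)d\rceil$ and $n_*=(1+6\epsilon)d/(r-1)$. Choose $p$ with $2/\epsilon\le n_*/2^p<4/\epsilon$. Let $\ell$ be the least even integer that is at least $n_*/2^p$. Then $2/\epsilon\le\ell\le4/\epsilon+2$, and $n=\ell2^p$ lies in $[n_*,(1+\epsilon)n_*]$. In particular,
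$$(r-1)(1-2/\ell)n\ge(1-\epsilon)(1+6\epsilon)d\ge N+2\epsilon d.\tag{2}$$
Put $n_1=n+\lceil8\epsilon d\rceil$. This is less than $N$ because $r\ge3$.

*One dependency.* Fix a block of $N$ atoms, and designate $n_1$ of them as *private*. Let $v$ be a uniformly random vertex of the polytope of dependencies on this block with entries in $[-1,1]$. At least $N-d\ge\epsilon d$ of its entries are $\pm1$.

We first show that few entries are small. Let $N'=\lfloor(1-\epsilon)d\rfloor$, so that $N-N'\le3\epsilon d$. For small $\epsilon$, the block has at most $e^{c_0d/2}$ subsets of size $N'$. Apply (G2) with $(C\tau)^\epsilon\le e^{-c_0}$, and use (G1) to control the normalization. It is likely that all these subsets have least singular value at least some $c_1=c_1(\epsilon)>0$. Applying (G1) to a bounded number of pieces, it is also likely that the block has operator norm at most an absolute constant $C_1$.

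Let $S=\{i:|v_i|\ge\theta\}$. If $|S|\le N'$, then
$$c_1\sqrt{\epsilon d}\le\|Av_S\|=\|A(v-v_S)\|\le C_1\theta\sqrt{2d}.$$
This fails for a small $\theta=\theta(\epsilon)$. So at most $3\epsilon d$ entries in the block have magnitude below $\theta$.

Next we balance the signs. Negating an atom preserves the law of $A$ and negates that coordinate of every vertex. Hence, given the magnitudes, the signs of the nonzero entries of $v$ are independent and uniform. By Hoeffding's inequality, it is likely that each sign occurs at most $n_1/2+\epsilon d$ times on the private atoms, and at most $N/2+\epsilon d$ times on the block.

At least $n_1/2-4\epsilon d\ge n/2$ private entries are therefore at least $\theta$, and at least as many are at most $-\theta$. Choose $n/2$ of each kind to form $I_g$. Outside $I_g$, each sign occurs at most $N/2+\epsilon d-n/2$ times. By (2), this is at most $(r-2)(1-2/\ell)n/2$.

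*Many dependencies.* Let $\Delta=\lceil1/\epsilon\rceil$. Form as many disjoint groups of atoms as possible, each consisting of $\Delta$ private sets of size $n_1$ and one shared set of size $N-n_1$. Each private set, together with the shared set of its group, is a block.

There are at most $M$ blocks, and $\log M\le d/C$. So it is likely that the conclusions above hold for all of them. Lemma 10 applies, since $p\le\log d$ and $\ell$ is bounded in terms of $\epsilon$. The number of words saved is
$$\Delta\left\lfloor\frac{M}{\Delta n_1+N-n_1}\right\rfloor\ge\frac{M}{n_1+2\epsilon d}-\Delta\ge(1-\eta)\frac{(r-1)M}{d},$$
where the last step uses $n_1+2\epsilon d=(1+O(r\epsilon))\,d/(r-1)$. ∎

## C Proof of Theorem 4 (No Small Alphabet)

**Proof of Proposition 5.** We approximate each word by atoms at $L$ scales. Choosing one good scale would be an energy increment argument in the style of [14]. Averaging over the scales gives the sharper bound. This step was suggested by the near-linearity of the logarithmic map of Kalton and Peck [15].

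For $h\ge1$, let $y_{jh}$ minimize $\|b_j-Ay\|^2+2^{-h}\|y\|_0$, and let $n_{jh}=\|y_{jh}\|_0$. The minimum lies in $[0,1]$. It drops by at least $2^{-h-1}n_{jh}$ when $h$ increases by one. Hence
$$\sum_{h\ge1}2^{-h}n_{jh}\le2.\tag{3}$$
Let $\rho_{jh}=b_j-Ay_{jh}$. Adding a multiple of a $q$-sparse vector $g$ to $y_{jh}$ cannot improve the objective, so
$$|\langle\rho_{jh},Ag\rangle|\le\sqrt{2^{-h}q}\;\|Ag\|.\tag{4}$$

Fix an atom $i$, and put
$$\nu=a_i-Bw_i,\qquad g_h=e_i-\sum_jW_{ji}y_{jh},\qquad x_h=Ag_h=\nu+\sum_jW_{ji}\rho_{jh}.$$
The vector $g_h$ is $q_h$-sparse, where $q_h=1+\sum_{j\in\operatorname{supp}(w_i)}n_{jh}$. By (3), the numbers $\theta_h=2^{-h}q_h$ sum to at most $1+2r\le3r$. For $h'\le h$, inequality (4) gives
$$|\langle x_h-\nu,x_{h'}\rangle|\le\Lambda\,2^{-(h-h')/2}\sqrt{\theta_{h'}}\,\|x_{h'}\|.\tag{5}$$
Taking $h'=h$ shows that $\|x_h\|\le\|\nu\|+\Lambda\sqrt{\theta_h}$. So the average $\bar g_i=\frac1L\sum_{h=1}^Lg_h$ satisfies
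$$\|A\bar g_i\|\le\|\nu\|+\Lambda\sqrt{3r/L}.\tag{6}$$
If $\nu=0$, then (5) gives $|\langle x_h,x_{h'}\rangle|\le\Lambda^22^{-(h-h')/2}\theta_{h'}$. In that case
$$L^2\|A\bar g_i\|^2\le3r\Lambda^2\Bigl(1+2\sum_{\delta\ge1}2^{-\delta/2}\Bigr)\le18r\Lambda^2.\tag{7}$$

By (3), $\bar g_i$ has at most $1+2r2^L\le t$ nonzero entries, so $\alpha\|\bar g_i\|\le\|A\bar g_i\|$. The matrix with columns $\bar g_i$ has the form $I-YW$. It acts as the identity on $\ker W$, so its squared Frobenius norm is at least $M-m$. Taking the Euclidean norm over $i$ of the bounds from (6) or (7) completes the proof. ∎

**Proof of Theorem 4(a).** We may assume that $m<M$. Then $A=BW$ has a nonzero kernel, so $s<M$. We may also assume that $s/k$ exceeds a large constant and that $r=\lfloor k/K\rfloor\le\log(s/k)$, since otherwise the bound is trivial. Put $t=\lfloor\sqrt{s/k}\rfloor$. Then $2kt\le s$ and $L=\lfloor\log(t/(3r))\rfloor\ge\frac14\log(s/k)$.

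Take $H$ from Lemma 6, and let $U=\operatorname{span}(B_H)$. Delete the atoms in the supports of a maximal disjoint family of hidden $t$-sparse vectors. By Lemma 8, this deletes at most $2kt\le2M\sqrt{k/s}$ atoms.

Project all words and the $M'$ remaining atoms onto $U^\perp$. The hubs vanish, so each projected atom is an $r$-sparse combination of projected words, with $\ell_1$-norm at most $\sqrt r/\gamma$. By maximality, the projected atoms satisfy the hypothesis of Proposition 5 with $\alpha=1/4$. Thus either $M'<m$ or $M'-m\le288r^2M'/(\gamma L)^2$. In both cases,
$$1-\frac mM\le2\sqrt{\frac ks}+\frac{288\,r^2}{\gamma^2L^2},$$
which gives the claim. ∎

**Proof of Theorem 4(b).** We encode a circuit by constraints between consecutive layers, as in Kitaev's history states [9]. We interleave its gates with de Bruijn steps to keep the words short.

*The constraints.* Let $q=2^p$ be the least power of two that is at least $C\log(2s)$, where $C\ge100$ is large. There are $4q$ layers, arranged cyclically. Each is a copy of $\mathbb R^{\{0,1\}^p}\otimes\mathbb R^{\{0,1\}^q}$, so there are $4q^22^q$ coordinates in total. Let $\Gamma_b$ apply $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to bit $b$ of the second factor. These gates are commuting orthogonal involutions.

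Let $T$ move layer $h$ to layer $h+1$. It applies $R\otimes I$ when $h$ is even and $I\otimes\Gamma_b$ when $h$ is odd, with $b$ running through $1,\dots,q$ twice. Let $U_h$ be the product of the gates applied between layer $0$ and layer $h$. A full loop averages the first factor and fixes the second. Therefore $\ker(I-T)$ consists of the vectors $v$ with layers
$$v_h=\mathbf 1\otimes U_h\xi,\qquad\xi\in\mathbb R^{\{0,1\}^q}.\tag{8}$$
Let $D$ be obtained from $I-T$ by deleting the $2^q$ rows in layer $0$ whose first string is $0^p$.

*A bounded right inverse.* For $w=e_\omega\otimes\xi$ in layer $h\in\{0,\dots,4q-1\}$ with $\|\xi\|=1$, put
$$g(w)=\sum_{0\le t<8q-h}T^tw.$$
Then $(I-T)g(w)$ equals $w$ minus the vector $\mu\otimes U_h\xi$ in layer $0$. We have $\|T^tw\|^2\le2^{-\lfloor t/2\rfloor}+1/q$, and each layer is visited at most twice. So $\|g(w)\|^2\le2(4+8)=24$.

Let $w'=e_{0^p}\otimes U_h\xi$ in layer $0$. Then $(I-T)(g(w)-g(w'))=w-w'$, and $w'$ is supported on deleted rows. Hence $D$ has a right inverse with columns $y_j$ of norm at most $10$. In particular, $\ker D$ has dimension $2^q$, so it is given by (8).

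*The kernel is spread out.* We use the uncertainty argument of [10]. Let $v$ be as in (8), and let $S$ be a set of at most $s$ coordinates. Let $P_h$ be the coordinate projection onto the second strings that occur in $S$ in layer $h$. Then
$$\frac{\|v_S\|^2}{\|v\|^2}\le\frac{\sum_h\|P_hU_h\xi\|^2}{4q\|\xi\|^2}\le\frac1{4q}\max_h\sum_{h'}\|P_hU_hU_{h'}P_{h'}\|.$$
The second inequality bounds the norm of the block Gram matrix of the maps $P_hU_h$ by its largest block row sum.

The product $U_hU_{h'}$ applies a gate to exactly $\delta$ bits, where $\delta$ is the cyclic distance between $\lfloor h/2\rfloor$ and $\lfloor h'/2\rfloor$ in $\mathbb Z_{2q}$. Its entries have magnitude at most $2^{-\delta/2}$, so the corresponding block has norm at most $\min\{1,s2^{-\delta/2}\}$. For fixed $h$, each $\delta$ occurs at most four times. Hence
$$\frac{\|v_S\|^2}{\|v\|^2}\le\frac{8\log s+18}{4q}\le0.045.\tag{9}$$

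*Removing signs.* For each negative entry $-\beta$ of $D$, at position $(j,i)$, replace the entry by zero and add a new row $j'$ and a new column $i'$. Put $\beta$ at $(j',i)$, and put $1$ at $(j',i')$ and $(j,i')$. Call the result $W\in\mathbb R^{m\times M}$. Its entries lie in $[0,1]$, with at most three nonzero entries in each row and column, so $\|W\|\le3$. Also
$$M-m=2^q,\qquad M\le12q^22^q.\tag{10}$$

Extend each vector $v$ to $\tilde v$ by setting $\tilde v_{i'}=-\beta v_i$. Then $W\tilde v=(Dv,0)$ and $\ker W=\{\tilde v:v\in\ker D\}$. For each $i$, the squares of the associated numbers $\beta$ sum to at most one. By (9), any $s$ coordinates therefore carry at most $0.09$ of the squared norm of a vector in $\ker W$. Finally, $W$ has a right inverse $Y$, with column $\tilde y_j$ for an old row $j$ and column $e_{i'}-\tilde y_j$ for a new row $j'$. These columns have norm at most $16$.

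*The dictionaries.* Let $A_0$ be the orthogonal projection onto $(\ker W)^\perp$, and let $B_0=A_0Y$. Then $B_0W=A_0$ and $WB_0=I$. An $s$-sparse vector $v$ has projection of norm at most $0.3\|v\|$ onto $\ker W$, so $0.95\|v\|\le\|A_0v\|\le\|v\|$. The columns of $B_0$ have norm at most $16$, and $\|B_0w\|\ge\|w\|/3$ for every $w$.

By (G1) and a union bound, some $\Phi$ with $d=O(s\log M)$ rows preserves norms to within $10\%$ on the span of any $3s$ columns of $A_0$ or of $B_0$. Since $M\ge(2s)^C$ and $m\ge M/2$, we have $d<m$ for large $C$.

Normalize the columns of $\Phi A_0$ and $\Phi B_0$ to obtain $A$ and $B$. Then $A$ is $s$-isometric, and $\|Bw\|\ge\|w\|/60$ for all $3s$-sparse $w$. Moreover, $A=B\widehat W$, where $\widehat W$ is $W$ with its rows and columns rescaled by positive numbers. For $K\le s/2$, the pair $B$ and $u=\widehat Wz$ is thus an exact $(m,3K,1/60)$-dictionary. By (10), its saving is at least $1/(12q^2)\ge c/\log^2s$. ∎
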